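# Asymptotic Cones and Duality without Local Convexity

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K$ be a non-empty closed convex subset of a separated real topological vector space $F$. Its *asymptotic cone* $C_K$ consists of the vectors $y$ with $K+y\subset K$. We recall that

$$\text{if } x_n\in K,\ t_n>0,\ t_n\to0,\text{ then every cluster point of }(t_nx_n)\text{ lies in }C_K. \tag{1}$$

By a theorem of Dieudonné [2], $K+L$ is closed whenever $K$ is locally compact and $L$ is a closed vector subspace with $L\cap C_K=\{0\}$. From this Fan [3] deduced a duality formula for extremal problems, and the following alternative:

*If, in addition, $F$ is locally convex and $L$ meets $K$, then $y\in K+L$ if and only if $g(y)\le1$ for every continuous linear form $g$ which vanishes on $L$ and is at most $1$ on $K$.*

Dieudonné's theorem does not require local convexity. Does Fan's duality require it? Since $F$ may have no continuous linear form except $0$, we admit *all* linear forms as multipliers. Every compact convex set then satisfies the alternative, including Roberts's sets without extreme points [12]. One might expect the same of locally compact sets.

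This expectation is false, and we determine when it fails in F-spaces (complete metrizable vector spaces). Section 2 characterizes the F-spaces in which the alternative always holds, and the pointed asymptotic cones which guarantee it. A half-line is such a cone exactly when it is not generated by a needle point in the sense of Roberts. Section 3 treats extremal problems. There we construct in $L_p(0,1)$, $0\le p<1$, *a non-zero, closed, locally compact, pointed convex cone on which every non-negative linear form, continuous or not, vanishes identically.* Section 4 decides the question for Orlicz spaces on $(0,1)$ satisfying the doubling condition.

Klee [9] showed that a closed, locally compact, pointed convex cone in a locally convex space has a compact base. By the embedding theorems of Lawson [10], local convexity of the cone itself suffices; see also Jamison, O'Brien and Taylor [4], and Blecher and Pretorius [1]. The cone over one of Roberts's sets is not locally convex, but it still has a base. We know of no earlier example without one. Our constructions use Roberts's idea of small finite sets with long, thin convex hulls ([12]; [8, Chapter 9]). Further sources are credited where they are used.

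Convex sets are assumed non-empty, and a cone $C$ is *pointed* if $C\cap-C=\{0\}$. We write $F^*$ for the space of all linear forms on $F$, and
$$X^0=\{g\in F^*:g\le1\text{ on }X\}.$$
A *half-space* is a set $\{g\le\alpha\}$ with $g\in F^*$. An F-space carries an F-norm, satisfying $|x+y|\le|x|+|y|$ and $|tx|\le|x|$ for $-1\le t\le1$. For its subsets we put
$$|X|=\sup_{x\in X}|x|,\qquad e(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y).$$

## 2. Existence Theorems and Their Converses

Call a closed convex set $K$ *tame* if one of its points has a compact **convex** neighborhood relative to $K$. If $0\in K$, then $K\cap nU\subset n(K\cap U)$ for every neighborhood $U$ of $0$. Thus one compact relative neighborhood makes $K$ locally compact, and its linear span contains $K$.

LEMMA 1. *In a separated topological vector space, a closed convex set contained in the span of a compact convex set $D$ is an intersection of half-spaces.*

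*Proof.* Replacing $D$ by $\operatorname{conv}(D\cup-D)$, we may suppose it symmetric. Its gauge is a norm on $G=\operatorname{span}D$, and the norm topology is finer than the induced one. The given set is therefore norm closed. It can be strictly separated from any other point of $G$ by a linear form, which we extend algebraically. A point outside $G$ is separated by a form vanishing on $G$. ∎

THEOREM 1. *Let $K$ be a tame set and $L$ a closed vector subspace in a separated topological vector space $F$. Suppose that $L\cap K\ne\varnothing$ and $L\cap C_K=\{0\}$. Then $y\in K+L$ if and only if*

$$g\in K^0\ \text{ and }\ g|_L=0\quad\text{imply}\quad g(y)\le1. \tag{2}$$

*Proof.* By Dieudonné's theorem, the image of $K$ in $F/L$ is closed. It contains $0$ and lies in the span of a compact convex set. Apply Lemma 1. ∎

For the rest of this section, $F$ is an F-space.

LEMMA 2. *Let $K\subset F$ be closed and convex, with $0\in K$.*

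(a) *A linear form bounded above on $K$ is bounded on some neighborhood of $0$ in $K$.*

(b) *If $K$ is locally compact but not tame, there are finite sets $A_n\subset K$ containing $0$, numbers $t_n\in(0,1)$, and points $z_n\in t_n\operatorname{conv}A_n$ such that*
$$|A_n|\to0,\qquad t_n\to0,\qquad z_n\to y\in C_K\setminus\{0\},$$
*and all the sets $t_n\operatorname{conv}A_n$ lie in one compact set.*

*Proof.* (a) Otherwise there are $g\in K^0$ and $a_k\in K$ with $|a_k|\le2^{-k}$ and $g(a_k)\le-4^k$. Put $x=\sum_{k\ge1}2^{-k}a_k$. As $x-2^{-k}a_k\in K$, we get $g(x)\le1-2^k$ for every $k$, which is absurd.

(b) Choose $r>0$ so that $H=\{x\in K:|x|\le r\}$ is compact. Since $K$ is not tame, the convex hull of $\{x\in K:|x|\le1/n\}$ is not contained in $nH$. Hence there is a finite $A_n\subset K$ with $0\in A_n$, $|A_n|\le1/n$ and $|n^{-1}\operatorname{conv}A_n|>r$. Choose $t_n\in(0,1/n)$ with $|t_n\operatorname{conv}A_n|=r$, and a point $z_n$ of this set with $|z_n|=r$. These sets lie in $H$, so a subsequence of $(z_n)$ converges. Its limit is in $C_K$ by (1). ∎

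THEOREM 2. *Let $K$ be a closed, locally compact, convex set containing no line in an F-space $F$. Then $K$ is tame if and only if, for every compact convex set $P$ disjoint from $K$, some $g\in F^*$ satisfies $\sup_Kg<\inf_Pg$.*

*Proof.* If $K$ is tame, apply Lemma 1 to the closed set $K-P$.

Suppose that $K$ is not tame and $0\in K$. In Lemma 2(b), pass to a subsequence so that $|n(z_n-y)|\le2^{-n}$. The set
$$D=\Big\{\sum_n\alpha_n\,n(z_n-y):-1\le\alpha_n\le1\Big\}$$
is compact, convex and symmetric. Since $-y\notin C_K$, it follows from (1) that $P=D-\lambda y$ is disjoint from $K$ for some $\lambda>0$.

Let $g$ be bounded above on $K$ and below on $P$. Lemma 2(a) gives $g(z_n)\to0$. Boundedness of $g$ on $D$ gives $g(z_n-y)\to0$. Hence $g(y)=0$, and $\inf_Pg\le0\le\sup_Kg$. ∎

We now ask what can be decided from the asymptotic cone alone. Say that a closed convex cone $C$ *carries a needle* if there are non-empty finite sets $A_n\subset F$ with

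$$|A_n|\to0,\qquad e(\operatorname{conv}A_n,C)\to0,\qquad \inf_n|\operatorname{conv}A_n|>0. \tag{3}$$

Adjoining $0$ to each $A_n$ preserves (3).

THEOREM 3. *Let $C$ be a closed, locally compact, convex cone in an F-space.*

(a) *If $C$ carries no needle, every closed, locally compact, convex set $K$ with $C_K=C$ is tame.*

(b) *If $C$ carries a needle, there are a closed, locally compact, convex set $K\ni0$ with $C_K=C$, and a vector $y\in C\setminus\{0\}$, such that $g(y)=0$ for all $g\in K^0$. If $C$ is pointed, this $K$ is not an intersection of half-spaces.*

*Proof.* (a) Suppose that $K\ni0$ is not tame. The sets $t_nA_n$ of Lemma 2(b) satisfy (3), the middle condition following from (1) and compactness.

(b) Take $A_n\ni0$ satisfying (3). Choose $0<r<\inf_n|\operatorname{conv}A_n|$ so that $S=\{c\in C:|c|\le2r\}$ is compact. Pick $z_n\in\operatorname{conv}A_n$ with $|z_n|=r$. Along a subsequence, $z_n\to y\in C\setminus\{0\}$. After translating $A_n$ by $y-z_n$, we have (3) together with $y\in\operatorname{conv}A_n$.

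Taking $B_k=kA_n$ with $n=n(k)$ sufficiently large, we obtain finite sets such that
$$|B_k|<2^{-k},\qquad ky\in\operatorname{conv}B_k,\qquad e(\operatorname{conv}B_k,C)<2^{-k}.$$
Finitely many balls of radius $2^{-k}$ centered in $C$ cover $\operatorname{conv}B_k$. Consequently $\operatorname{conv}B_k\subset C+W_k$, where $W_k$ is compact, $|W_k|\le2^{-k}$ and $[0,1]W_k=W_k$. The set $H=\sum_kW_k$ is compact, being a continuous image of $\prod_kW_k$. Let $K$ be the closure of
$$C+\operatorname{conv}\Big(\{0\}\cup\bigcup_kB_k\Big).$$
Then $K\subset C+H$, from which $C_K=C$.

Choose an integer $m\ge1$ with $|H/m|\le r$. If $c\in C$, $h\in H$ and $|c+h|\le r$, then $c/m\in S$. Thus $\{x\in K:|x|\le r\}\subset mS+H$, and $K$ is locally compact.

By Lemma 2(a), each $g\in K^0$ is bounded on $\bigcup B_k$. The sequence $g(ky)$ is therefore bounded, so $g(y)=0$. Hence every half-space containing $K$ contains the line $\mathbb Ry$. If $C$ is pointed, $K$ does not contain this line. ∎

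*Remark 1.* Following Roberts, $y$ is a *needle point* if for every $\varepsilon>0$ there is a finite set $A$ with
$$|A|<\varepsilon,\qquad e(\operatorname{conv}A,[0,y])<\varepsilon,\qquad y\in\operatorname{conv}A.$$
By translation, the last condition may be weakened to $\operatorname{dist}(y,\operatorname{conv}A)<\varepsilon$.

For $y\ne0$, *the half-line $\mathbb R^+y$ carries a needle if and only if $y$ is a needle point.* Sufficiency is clear. For necessity, take $A_n\ni0$ satisfying (3), and shrink them so that $|\operatorname{conv}A_n|=r$ for a fixed $r\in(0,|y|)$. Choose $\delta_n\to0$ with $\delta_n>e(\operatorname{conv}A_n,\mathbb R^+y)$. For large $n$ there is a largest $\tau_n\ge0$ with $\operatorname{dist}(\tau_ny,\operatorname{conv}A_n)\le\delta_n$. Since $|\tau_ny|\to r$, the $\tau_n$ stay away from $0$, and the sets $A_n/\tau_n$ have the required properties.

To handle cones containing lines we need one more lemma. It extends the known fact that the kernel of a non-split one-dimensional extension of a Banach space consists of needle points (see [7] and the discussion in [5]).

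LEMMA 3. *If a line $\mathbb Ry$ carries a needle, so does $\mathbb R^+y$.*

*Proof.* Let $A$ be finite and $D=\operatorname{conv}A$. Suppose that $|D|>r$, and that $|A|$ and $e(D,\mathbb Ry)$ are less than $\delta$, where $\delta<|y|$. It suffices to find a finite set $B$ with
$$|B|\le\delta,\qquad e(\operatorname{conv}B,\mathbb R^+y)\le\delta,\qquad|\operatorname{conv}B|\ge r-2\delta.$$

The finite-dimensional closed set
$$Z=\{(x,t)\in D\times\mathbb R:|x-ty|\le\delta\}$$
projects onto $D$. It is compact, since unbounded values of $t$ would give $|y|\le\delta$ on dividing by $t$. Choose $(x_0,t_0)\in Z$ with $x_0$ in the relative interior of $D$ and $|x_0|>r$. Replacing $A$ by $-A$ if necessary, assume $t_0\ge0$.

The function $h(x)=\min\{t:(x,t)\in\operatorname{conv}Z\}$ is convex on $D$, and $h\le0$ because $A\times\{0\}\subset Z$. Choose an affine function $\ell\le h$ with $\ell(x_0)=h(x_0)$. Write $(x_0,h(x_0))$ as a convex combination, with positive weights, of points $(x_i,t_i)\in Z$, $1\le i\le m$. Necessarily $t_i=\ell(x_i)$ for these $i$. Thus $B=\{x_i-\ell(x_i)y:1\le i\le m\}$ satisfies $|B|\le\delta$.

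Each point of $\operatorname{conv}B$ has the form $x-\ell(x)y$ with $x\in D$. If $(x,t)\in Z$, this point is within $\delta$ of $(t-\ell(x))y\in\mathbb R^+y$. Finally, $x_0-\ell(x_0)y$ belongs to $\operatorname{conv}B$, and since $\ell(x_0)\le0$,
$$|x_0-\ell(x_0)y|\ge|t_0y|-\delta\ge r-2\delta.\qquad∎$$

THEOREM 4. *For an F-space $F$, the following are equivalent:*

(i) *Theorem 1 holds in $F$ with "closed, locally compact and convex" in place of "tame".*

(ii) *Every closed, locally compact, convex set in $F$ is an intersection of half-spaces.*

(iii) *No closed, locally compact, convex cone in $F$ carries a needle.*

(iv) *Every closed, locally compact, convex set in $F$ is tame.*

*Proof.* Theorems 3(a) and 1 give (iii)⇒(iv)⇒(i). Taking $L=\{0\}$ after a translation gives (i)⇒(ii).

Before proving (ii)⇒(iii), let $y\ne0$ and let $\pi:F\to F/\mathbb Ry$ be the quotient map. We claim that a closed set $X\subset F/\mathbb Ry$ is locally compact exactly when $\pi^{-1}X$ is. One direction holds because $\pi$ is open.

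For the other, fix $p\in\pi^{-1}X$ and choose $0<\varepsilon<|y|$ so that the closed $\varepsilon$-ball about $\pi p$ in $X$ is compact. Any sequence in $\pi^{-1}X$ with $|x_k-p|\le\varepsilon$ has a subsequence of the form $x_k=x+t_ky+o(1)$. The $t_k$ are bounded, since otherwise a subsequence of $(x_k-p)/t_k$ would tend to $y$, giving $|y|\le\varepsilon$. A further subsequence of $(x_k)$ therefore converges, and the claim follows.

A form bounded above on $\pi^{-1}X$ vanishes at $y$. By the claim, (ii) therefore passes from $F$ to $F/\mathbb Ry$.

Now assume (ii), and let $C$ be a closed, locally compact, convex cone. The subspace $C\cap-C$ has finite dimension $d$. We show by induction on $d$, for all F-spaces satisfying (ii) at once, that $C$ carries no needle. The case $d=0$ is Theorem 3(b).

If $d>0$, take $0\ne y\in C\cap-C$, and suppose that (3) holds. By induction $\pi C$ carries no needle, so $|\pi(\operatorname{conv}A_n)|\to0$. Thus $\mathbb Ry$ carries a needle. By Lemma 3 so does $\mathbb R^+y$, contrary to the case $d=0$. ∎

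An F-space satisfying these conditions will be said to have the *duality property*.

COROLLARY. (a) *An F-space whose continuous linear forms separate points has the duality property.*

(b) *Let $N$ be a finite-dimensional subspace of an F-space $F$, with $F/N$ locally convex. Then $F$ has the duality property if and only if it is locally convex.*

*Proof.* Every continuous form vanishes at the vector $y$ of Lemma 2(b). This proves (a), and the sufficiency in (b). If $F$ is not locally convex, there are finite sets with $|A_n|\to0$ and $\inf_n|\operatorname{conv}A_n|>0$. Local convexity of $F/N$ gives $e(\operatorname{conv}A_n,N)\to0$, so $N$ carries a needle. ∎

Thus $\ell_p$ and the Hardy spaces $H^p$, $0<p<1$, have the duality property. Ribe's one-dimensional extension of $\ell_1$ [11] does not.

## 3. Extremal Problems

THEOREM 5. *Let $K$ be a tame set and $L$ a closed vector subspace in a separated topological vector space $F$. Let $f$ be a continuous linear form on $L$ such that*

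$$f(x_0)\ge0\ \text{ for some }x_0\in L\cap K,\qquad f<0\ \text{ on }(L\cap C_K)\setminus\{0\}. \tag{4}$$

*Then, for every $y\in K+L$, the following minimum is attained and*

$$\operatorname{Min}\{f(x):x\in L,\ y-x\in K\}=\operatorname{Sup}\Big\{\frac{g(y)-1}{\beta}:g\in K^0,\ \beta>0,\ g|_L=\beta f\Big\}. \tag{5}$$

*If $F$ is an F-space, this assertion extends to all closed, locally compact, convex $K$ if and only if $F$ has the duality property.*

*Proof.* Fix a feasible point $x_1$. The feasible points with $f(x)\le f(x_1)$ form a closed, locally compact, convex set $X$, and $C_X=\{0\}$ by (4). Such a set is compact. Indeed, translate it to contain $0$, and let $U$ be a closed neighborhood of $0$ with $X\cap U$ compact. If there were $v_n\in X\setminus nU$ for all $n$, the segments $[0,v_n/n]$ would meet $\partial U$, and (1) would give a non-zero point of $C_X$. Hence the minimum is attained.

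For the equality we use Fan's reduction [3]. Apply Theorem 1 in $F\times\mathbb R$ to $K\times\mathbb R^+$ and the graph of $f$. It shows that $\alpha$ is at least the minimum exactly when $g(y)-\beta\alpha\le1$ for all $g\in K^0$ and $\beta\ge0$ with $g|_L=\beta f$. Since $y\in K+L$, the pairs with $\beta=0$ impose no restriction. This proves (5).

If an F-space has the duality property, all the sets in question are tame. If it does not, there are a closed, locally compact, convex $K\ni0$ and a point $z\notin K$ with $g(z)\le1$ for all $g\in K^0$. Take $L=\mathbb Rz$, $f(tz)=t$ and $y=0$. Then (4) holds and the minimum exceeds $-1$. Every admissible $\beta=g(z)$ is at most $1$, so the supremum is at most $-1$. ∎

When needle points are plentiful, the multipliers may give no information about a cone beyond its linear span.

THEOREM 6. *Let $F\ne\{0\}$ be an F-space in which every point is a needle point, for example $L_p(0,1)$ with $0\le p<1$. Then $F$ contains a closed, locally compact, pointed convex cone $Q\ne\{0\}$ such that every linear form bounded above on $Q$ vanishes on $Q$.*

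*Proof.* Fix $s\ne0$. We first show that, for any $z\in F$ and $\eta>0$, there are a finite set $G$ and a compact set $W=[0,1]W$ such that

$$|G|\le\eta,\quad |W|\le\eta,\quad 2z\in\operatorname{conv}G-\operatorname{conv}G,\quad \operatorname{conv}G\subset\mathbb R^+(s+W). \tag{6}$$

Choose a positive integer $m$ with $|s/m|<\eta/3$ and $|z/m|<\eta/3$. Let $A_\pm$ be sets as in Remark 1 for the needle points $ms\pm z$, with $\varepsilon=\eta/(3m)$. Put $G=s/m+(A_+\cup A_-)$. The first and third conditions in (6) hold.

Every $x\in\operatorname{conv}G$ can be written as
$$x=Ts+(\alpha_+-\alpha_-)z+w_++w_-,\qquad T=\frac1m+m(\alpha_++\alpha_-),$$
where $\alpha_\pm\ge0$ and $|w_\pm|<\eta/(3m)$. Hence
$$|x/T-s|\le|z/m|+|mw_+|+|mw_-|<\eta.$$
By compactness of $\operatorname{conv}G$, finitely many values of $T$ suffice for the inequality $|x/T-s|<\eta$. The vectors $x/T-s$ of F-norm at most $\eta$, with $x\in\operatorname{conv}G$ and $T$ among these values, form a compact set. Multiplying it by $[0,1]$ gives $W$.

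Now choose $z_n,G_n,W_n$ inductively, satisfying (6) with $\eta_n=2^{-n-2}|s|$, $n\ge1$. Arrange that $s$ and each element of $\bigcup_nG_n$ occur infinitely often among the $z_n$. Let $Q_n$ be the convex cone generated by $G_n$, and let $Q$ be the closed convex cone generated by all the $G_n$. Since $s\in Q-Q$, we have $Q\ne\{0\}$.

The sets $H_N=\sum_{n>N}W_n$ are compact, with $|H_0|\le|s|/4$ and $|H_N|\to0$. Any finite sum of vectors $t_n(s+w_n)$, with $t_n\ge0$, $w_n\in W_n$ and $n>N$, satisfies

$$\sum t_n(s+w_n)\in\Big(\sum t_n\Big)(s+H_N). \tag{7}$$

The compact set $s+H_0$ does not contain $0$. Hence $\mathbb R^+(s+H_0)$ is closed, and it contains $Q$. The points of $Q$ with $|x|\le|s|/2$ lie in $[0,1](s+H_0)$, so $Q$ is locally compact. If $Q$ contained two opposite non-zero vectors, $-s$ would be a convex combination of two points of $H_0$, giving $|s|\le|s|/2$. Thus $Q$ is pointed.

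We next prove that every $x\in Q$ has a convergent expansion

$$x=as+\sum_nx_n,\qquad a\ge0,\quad x_n\in Q_n. \tag{8}$$

Write $x$ as the limit, as $k\to\infty$, of finite sums $\sum_nx_n^k$, where $x_n^k=t_n^k(s+w_n^k)\in Q_n$, $t_n^k\ge0$ and $w_n^k\in W_n$. By (7), the totals $\sum_nt_n^k$ are bounded. Passing to a diagonal subsequence, assume that they tend to $T$, and that $t_n^k\to t_n$ and $x_n^k\to x_n$ for every $n$. Finitely generated cones are closed, so $x_n\in Q_n$. Again by (7),
$$x-\sum_{n\le N}x_n\in\Big(T-\sum_{n\le N}t_n\Big)(s+H_N).$$
Letting $N\to\infty$ gives (8), with $a=T-\sum t_n$.

Finally, let $g$ be bounded above on $Q$. By Lemma 2(a) and homogeneity, $g|_Q$ is continuous at $0$. From (6),
$$|g(z_n)|\le\max_{G_n}|g|\longrightarrow0.$$
Therefore $g$ vanishes at $s$ and on every $Q_n$. The tails of the series in (8) belong to $Q$ and tend to $0$, so $g(x)=0$ for every $x\in Q$. ∎

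*Remark 2.* The two sides of (5) can be finite and unequal, even for a cone satisfying (4). With $Q$ as above and $0\ne q\in Q$, take in $F\times\mathbb R$
$$K=Q\times\mathbb R^+,\qquad L=\mathbb R(q,1),\qquad f(tq,t)=-t,\qquad y=(0,1).$$
The feasible points are those with $t\le0$, so the minimum is $0$. Every admissible multiplier vanishes on $Q\times\{0\}$ and has $g(y)=-\beta$, and all $\beta>0$ occur. The supremum is $-1$. Fan's example with these same values [3, Remark 3] violates his condition on asymptotic cones. Here that condition is satisfied.

## 4. Orlicz Spaces

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $\varphi(2t)\le C\varphi(t)$. We normalize by requiring $\varphi(t)=t$ on $[0,1]$. The measurable functions on $(0,1)$ with $I(f)=\int\varphi(|f|)<\infty$ form an F-space $L_\varphi$, in which $f_n\to0$ means $I(f_n)\to0$. Bounded functions are dense. In this section, vertical bars denote absolute values. Put
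$$u_k=2^{-k}\varphi(2^k)\qquad(k\ge0).$$

THEOREM 7. *For such $\varphi$, the following are equivalent:*

(a) *$L_\varphi$ has the duality property.*

(b) *$L_\varphi$ has no non-zero needle point.*

(c) *There are numbers $c_k\ge0$ such that*

$$\sum_{k=0}^\infty c_k<\infty,\qquad\sum_{k=0}^jc_ku_{j-k}\ge1\quad\text{for every }j\ge0. \tag{9}$$

*If these conditions fail, every point of $L_\varphi$ is a needle point, so Theorem 6 applies.*

The case $\varphi(t)/t\to0$ of the needle-point construction is due to Roberts (see [8]), and we use his independent functions. Condition (9) and the averaging argument below are modelled on Kalton's sufficient condition [6] for all compact convex subsets of $L_\varphi$ to be locally convex. Needle points in quasi-normed Orlicz spaces are also studied in a recent preprint of Ji and Cui [5]. We have seen only excerpts of it, and claim no priority for (b)⇔(c) in that setting. Our concern is the equivalence with (a).

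*Proof.* Theorem 4 and Remark 1 give (a)⇒(b). It remains to prove two statements.

(i) *Condition* (c) *implies* (a).

Otherwise Lemma 2(b) provides finite sets $B_n\ni0$ tending uniformly to $0$, whose convex hulls lie in one compact set $H$, and points $z_n\in\operatorname{conv}B_n$ with a non-zero limit. We shall show that $z_n\to0$ in measure.

For an integer $R\ge1$, let $\psi(t)=\varphi(t)$ for $t\ge2^R$ and $\psi(t)=0$ otherwise. The map $f\mapsto\varphi(|f|)$ is continuous into $L_1$, and $H-H$ is compact. Hence
$$\eta(R):=\sup_{f\in H-H}\int\psi(|f|)\longrightarrow0\qquad(R\to\infty).$$
Fix $R$. Since $c_k\to0$, there is $J\ge R$ with $\sum_{k\le j-R}c_ku_{j-k}\ge\frac12$ for all $j\ge J$.

Fix $n$. On an auxiliary probability space, take independent, identically distributed $B_n$-valued variables $\xi_i$ with mean $z_n$, and independent random signs $\varepsilon_i$. As $0\in B_n$,
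$$S_k=2^{-k}\sum_{i=1}^{2^k}\varepsilon_i\xi_i\in H-H.$$
For fixed $\omega\in(0,1)$, put
$$p_j=\mathbb P\big(2^j\le|\xi_1(\omega)|<2^{j+1}\big),\qquad M(\omega)=\sum_{j\ge J}2^jp_j,\qquad\theta=\frac1{\max(1,M(\omega))}.$$
Lévy's inequality for independent symmetric variables states that $\mathbb P(\max_i|X_i|\ge t)\le2\,\mathbb P(|\sum X_i|\ge t)$. For $t\ge1$ it gives
$$\mathbb P(|S_k(\omega)|\ge t)\ge\frac14\min\big(1,\,2^k\mathbb P(|\xi_1(\omega)|\ge2^kt)\big)\ge\frac\theta4\sum_{j\ge J,\ 2^j\ge2^kt}2^kp_j.$$
The last step uses that the sum is at most $M(\omega)$. Integration against the Stieltjes measure $d\psi(t)$ yields
$$\mathbb E\,\psi(|S_k(\omega)|)\ge\frac\theta4\sum_{j\ge\max(J,k+R)}2^jp_j\,u_{j-k}.$$
Multiply by $c_k$, sum over $k$, and integrate over $\omega$. We obtain
$$\int\min(1,M)\le8\eta(R)\sum_kc_k.$$
Since $|z_n(\omega)|\le\mathbb E\min(|\xi_1(\omega)|,2^J)+2M(\omega)$, it follows that
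$$\int\min(1,|z_n|)\le\max_{b\in B_n}\int\min(|b|,2^J)+16\eta(R)\sum_kc_k.$$
Let $n\to\infty$ and then $R\to\infty$. This proves (i).

(ii) *If* (c) *fails, every point is a needle point.*

For each $\varepsilon>0$ there is a finitely supported probability vector $(m_j)_{j\ge0}$ such that

$$\sum_{j\ge k}m_ju_{j-k}\le\varepsilon\qquad\text{for all }k\ge0. \tag{10}$$

Otherwise the minimax theorem for finite matrices would give, for every $N$, a probability vector $c^N$ with $\sum_{k\le j}c_k^Nu_{j-k}\ge\varepsilon$ for all $j\le N$. A coordinatewise cluster point, divided by $\varepsilon$, would satisfy (9).

Fix an integer $r\ge1$, and take $\varepsilon=4^{-r}$ and $\delta=2^{-r}$. Since $u_0=1$, (10) implies $m_j\le\varepsilon$. Choose independent functions $\xi_1,\xi_2,\dots$ on $(0,1)$, each taking the value $2^j$ with probability $2^{-j}m_j$, and the value $0$ otherwise. Then $\int\xi_i=1$ and $I(\xi_i)\le\varepsilon$.

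Consider a convex combination $\sum\lambda_i\xi_i$ with positive weights. Write $\lambda_i\xi_i=X_i+Y_i$, where $Y_i$ equals $\lambda_i\xi_i$ when this exceeds $\delta$, and is $0$ otherwise. If $2^{-k-1}<\lambda_i\le2^{-k}$, then
$$I(Y_i)\le2^{-k}\Big(\sum_{k-r<j<k}m_j+\sum_{j\ge k}m_ju_{j-k}\Big)\le2r\varepsilon\lambda_i.$$
Thus $\sum I(Y_i)\le2r\varepsilon$, and $\sum\mathbb P(Y_i\ne0)\le2r\varepsilon/\delta\le1$.

The doubling condition gives $q\ge1$ with $\varphi(at)\le Ca^q\varphi(t)$ for $a\ge1$. Below, $C_1$ and $C_2$ depend only on $C$. Let $N_i$ count the indices $l\ne i$ for which $Y_l\ne0$. It is independent of $Y_i$, and $\int e^{N_i}\le e^{e-1}$. Therefore
$$I\Big(\sum Y_i\Big)\le C\sum_i\int(1+N_i)^q\varphi(Y_i)\le C_1r4^{-r}.$$

The sum $X=\sum X_i$ has mean $\tau\in[0,1]$ and variance at most $\delta$. Also $\int e^X\le e^{e-1}$, because the $X_i$ are independent and take values in $[0,1]$. From $\varphi(t)\le Ct(1+t^{q-1})$ and the Cauchy–Schwarz inequality,
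$$I(X-\tau)\le C_2\,2^{-r/2}.$$

Consequently, as $r\to\infty$, the $\xi_i$ tend to $0$ and their convex combinations approach the segment of constants $[0,1]$, both uniformly. For fixed $r$, the averages $(\xi_1+\dots+\xi_n)/n$ tend to $1$ in $L_\varphi$, by the law of large numbers and bounded convergence. Hence $1$ is a needle point.

Continuous linear maps preserve needle points, so multiplication shows that every bounded function is one. The set of needle points is closed, and (ii) follows. ∎

*Remark 3.* For $L_p$, $0\le p<1$, we may take $\varphi(t)=\min(t,t^p)$. Then $(u_k)$ is summable and (9) fails.

The absence of continuous linear forms, however, does not by itself destroy duality. As in Kalton's example [6], let $\varphi(t)/t$ oscillate. Specifically, let $\log_2u_k$ move in unit steps from $0$ to $1$, then to $-1$, to $2$, to $-2$, and so on. Interpolate $\varphi$ linearly between the points $2^k$. Every $j\ge1$ lies at most $4m+1$ steps after a peak $u_k=2^m$, for some $m$. Hence (9) holds with $c_k=a(k+1)^{-2}$ and $a$ large. Since $\liminf_{t\to\infty}\varphi(t)/t=0$, this space has no non-zero continuous linear form. Nevertheless Theorems 1 and 5 hold for all its closed, locally compact, convex sets.

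We do not know whether the equivalence of (a) and (b) in Theorem 7 extends to every F-space.

## References

1. D. P. Blecher and C. H. Pretorius, Compact convex sets and bases—classical and noncommutative. arXiv:2606.02525 (2026).
2. J. Dieudonné, Sur la séparation des ensembles convexes. *Math. Ann.* **163** (1966), 1–3.
3. K. Fan, Asymptotic cones and duality of linear relations. *J. Approximation Theory* **2** (1969), 152–159.
4. R. E. Jamison, R. C. O'Brien and P. D. Taylor, On embedding a compact convex set into a locally convex topological vector space. *Pacific J. Math.* **64** (1976), 193–205.
5. D. Ji and Y. Cui, Needlepoints in quasi-normed Orlicz spaces and a question of Kalton and Peck. arXiv:2611.31890 (2026).
6. N. J. Kalton, An F-space with trivial dual where the Krein–Milman theorem holds. *Israel J. Math.* **36** (1980), 41–50.
7. N. J. Kalton and N. T. Peck, A re-examination of the Roberts example of a compact convex set without extreme points. *Math. Ann.* **253** (1980), 89–101.
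8. N. J. Kalton, N. T. Peck and J. W. Roberts, "An F-space Sampler." Cambridge University Press, Cambridge, 1984.
9. V. L. Klee, Separation properties of convex cones. *Proc. Amer. Math. Soc.* **6** (1955), 313–318.
10. J. D. Lawson, Embeddings of compact convex sets and locally compact cones. *Pacific J. Math.* **66** (1976), 443–453.
11. M. Ribe, Examples for the nonlocally convex three space problem. *Proc. Amer. Math. Soc.* **73** (1979), 351–355.
12. J. W. Roberts, A compact convex set with no extreme points. *Studia Math.* **60** (1977), 255–266.
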